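# The Exact Minimax Risk of Supervised Clustering in the Anisotropic Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker, Ndaoud and Shen determined the minimax risk of supervised clustering in the two-component anisotropic Gaussian mixture up to unspecified constants in the exponent. We compute the risk itself. Suppose that the effective rank $r$ of the squared covariance is an integer, $r\ge3$, and that the squared signal-to-noise ratio exceeds $3+C/n$. Then, for every sample size $n\ge 2$ and every ambient dimension, the averaging classifier is exactly minimax, and the minimax risk equals that of the isotropic problem in dimension $r$. Both the integrality condition and the constant $3$ are sharp. For general $r$ we give an explicit formula with relative error $O(1/n)$, however small the risk is. We then bound the risk of ridge and interpolating classifiers by a multiple of the minimax risk, without restricting the number of large eigenvalues.

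## 1. Introduction

In Gaussian mixtures the error of a good classifier is exponentially small, and optimality is usually established up to a constant in the exponent. At that resolution, errors $\epsilon$ and $\epsilon^{10}$ are indistinguishable, and averaging, regularization and interpolation can all be optimal at once. This paper finds the minimax risk in the anisotropic model without such a loss, and uses it to compare these methods.

### 1.1. Statement of the problem

Let $n\ge2$ and
$$Y_i=\theta\eta_i+W_i\in\mathbb R^p,\qquad i=1,\dots,n+1,$$
where the $\eta_i$ are Rademacher signs, $W_i\sim\mathcal N(0,\Sigma)$, and all these variables are independent. Neither $\theta$ nor $\Sigma$ is known. A classifier $\hat\eta$ predicts $\eta_{n+1}$ from $Y_{n+1}$ and the training sample $(Y_i,\eta_i)_{i\le n}$. Its error probability given the training sample is denoted by $\mathcal R(\hat\eta)$.

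For $1\le r\le p$ and $\Delta>0$, define
$$\Theta=\{(\theta,\Sigma):\ \|\Sigma\|_\infty=1,\ \operatorname{Tr}(\Sigma^2)=r,\ \|\theta\|\ge\Delta\},\qquad 
\mathcal M(n,r,\Delta)=\inf_{\hat\eta}\sup_{\Theta}\mathbf E\,\mathcal R(\hat\eta).$$
The condition $\|\Sigma\|_\infty=1$ only fixes the scale. Our upper bounds hold on the larger class
$$\bar\Theta=\{(\theta,\Sigma):\ \|\Sigma\|_\infty\le1,\ \operatorname{Tr}(\Sigma^2)\le r,\ \|\theta\|\ge\Delta\}.$$

Minsker, Ndaoud and Shen [9, Theorems 2.1 and 2.2] proved that
$$c\exp\Big(-\frac{C\Delta^4}{\Delta^2+r/n}\Big)\le\mathcal M(n,r,\Delta)\le C\exp\Big(-\frac{c\Delta^4}{\Delta^2+r/n}\Big).\tag{1}$$
Their upper bound is achieved by the averaging classifier
$$\hat\eta_{\rm ave}(y)=\operatorname{sign}\Big\langle\sum_{i\le n}\eta_iY_i,\,y\Big\rangle .$$
We ask for the value of $\mathcal M$, and whether $\hat\eta_{\rm ave}$ attains it.

### 1.2. Notation and Definitions

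We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the spectral norm. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p\ge0$, and $\pi_k$ projects onto its first $k$ eigenvectors. The effective ranks are $r(\Sigma)=\operatorname{Tr}(\Sigma)/\lambda_1$ and $r_k(\Sigma)=\sum_{j>k}\lambda_j/\lambda_{k+1}$. The standard normal tail is $\Phi^c$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ are absolute.

To $(n,r,\Delta)$ we attach a signal-to-noise ratio $z$, an exponent $\mathcal I$, and a number $\Psi$:
$$z=\frac{\Delta^2}{\sqrt{\Delta^2+(\Delta^2+r)/n}},\qquad 
\mathcal I=\max_{0\le s<1}\Big\{\Delta^2\,\frac{\sqrt n\,s-\frac{n+1}2s^2}{1-s^2}+\frac r2\log(1-s^2)\Big\},$$
$$\Psi=e^{z^2/2-\mathcal I}\,\Phi^c(z).$$
For integer $r$ and independent $\xi,\xi'\sim\mathcal N(0,\mathbf I_r)$, let
$$R_{\rm iso}(n,r,\Delta)=\mathbb P\big(\langle\sqrt n\,\Delta e_1+\xi,\ \Delta e_1+\xi'\rangle\le0\big).$$
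This is the risk of averaging in the isotropic model of dimension $r$.

### 1.3. Related work

Finite-sample minimax classification with a known covariance is classical; see Das Gupta [5]. Our lower bound is the classical argument with a uniform prior on a sphere. For isotropic noise in high dimensions, Ndaoud [10] identified the sharp asymptotic exponent. For the class $\Theta$, we know of no result more precise than (1).

| | Covariance | Minimax risk |
|---|---|---|
| Ndaoud [10] | isotropic | $\exp(-(1+o(1))z^2/2)$ as $n,z\to\infty$ |
| Minsker, Ndaoud, Shen [9] | unknown, anisotropic | between $ce^{-Cz^2}$ and $Ce^{-cz^2}$ |
| Theorem 2.1 below | unknown, anisotropic | $R_{\rm iso}(n,r,\Delta)$ exactly |
| Theorem 2.2 below | unknown, anisotropic | $e^{O(1/n)}\Psi$ |

Interpolating and ridge classifiers are analyzed in [3, 9] and, in most detail, by Tsigler, Chamon, Frei and Bartlett [12]. These works give exponents up to constants, and allow at most a fraction of $n$ eigenvalues to stand out from the rest of the spectrum. Minimax rates for other problems in this model appear in [8] (unsupervised clustering) and [2] (excess risk with label noise).

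Our upper bound is an extremal inequality for a Gaussian quadratic form. The idea of comparing such forms along a path, through their Laplace transforms, comes from Székely and Bakirov [11]. Hallman [7] used it for central forms with given spectral and Frobenius norms, leaving the start of the tail region as a conjecture. Here the form is noncentral, the direction of the mean also varies, and we locate the threshold. For this we use the saddlepoint method [1, 4].

### 1.4. Contribution

- We replace (1) by an identity, valid in finite samples, and show that averaging is the only minimax classifier when $r>n$ (Theorem 2.1).
- For all real $r$ and all $z\ge1$, we determine $\mathcal M$ within a factor $e^{O(1/n)}$ (Theorem 2.2).
- We show that averaging is not minimax below the threshold $z^2=3$, or when $r$ is not an integer, by exhibiting a better classifier (Theorem 2.3).
- We bound the factor by which ridge and interpolation exceed $\mathcal M$, with a matching lower bound for isotropic noise. For Gaussian noise this removes the hypothesis $k^*\le n/2$ from [9, Proposition 3.1] (Section 3).

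## 2. Exact minimax clustering: the supervised case

The main result is the following.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that, if $n\ge2$, $r$ is an integer with $3\le r\le p$, and $z^2\ge3+C_0/n$, then*
$$\mathcal M(n,r,\Delta)=\sup_{\bar\Theta}\mathbf E\,\mathcal R(\hat\eta_{\rm ave})=R_{\rm iso}(n,r,\Delta).$$
*If in addition $r>n$, every minimax classifier equals $\hat\eta_{\rm ave}$ almost everywhere.*

For large $n$ the condition on $z$ says that the risk is below about $\Phi^c(\sqrt3)\approx4.2\%$. In particular, it holds whenever consistency is possible. A least favorable covariance is a projector of rank $r$, with $\theta$ in its range. Thus neither the ambient dimension nor ignorance of $\Sigma$ affects the minimax risk. The value is unchanged if the constraint on $r(\Sigma^2)$ is replaced by $r(\Sigma)\le r$, since that class contains the projector and lies in $\bar\Theta$.

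The next result needs no integrality and gives an explicit formula.

**Theorem 2.2.** *Let $n\ge2$, $1\le r\le p$ and $z\ge1$. Then $\mathcal I=e^{O(1/n)}z^2/2$, and*
$$e^{-C/n}\Psi\le R_{\rm iso}(n,\lfloor r\rfloor,\Delta)\le\mathcal M(n,r,\Delta)\le\sup_{\bar\Theta}\mathbf E\,\mathcal R(\hat\eta_{\rm ave})\le e^{C/n}\Psi .$$
*If the noise only satisfies $\mathbf Ee^{v^\top W_i}\le e^{v^\top\Sigma v/2}$ for all $v$, then still $\sup_{\bar\Theta}\mathbf E\,\mathcal R(\hat\eta_{\rm ave})\le e^{-\mathcal I}$.*

The error $O(1/n)$ is relative to the risk, and is uniform in $p$, $r$ and $\Delta$. Consequently the sharp constant in the exponent of (1) is $1/2$ as $n\to\infty$, and $\mathcal M\sim\Phi^c(z)$ if $z^2=o(n)$. For fixed $n$ and $z\to\infty$ the sharp exponent is $\mathcal I$. When $z<1$, monotonicity in $\Delta$ gives $\mathcal M\ge c$.

In [9] the covariance is assumed invertible. By Lemma 4, this restriction does not affect the values in Theorems 2.1 and 2.2 for $r>1$.

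We now show that the integrality condition and the threshold in Theorem 2.1 are needed. Put $\bar x=\frac1n\sum_{i\le n}\eta_iY_i$ and
$$S=\sum_{i\le n}(\eta_iY_i-\bar x)(\eta_iY_i-\bar x)^\top,\qquad \hat\eta^{(\varepsilon)}(y)=\operatorname{sign}\langle(\mathbf I_p+\varepsilon S)\bar x,\,y\rangle .$$

**Theorem 2.3.** *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$, $3\le r<p$ and $z\ge1$. Suppose that $r$ is not an integer, or that $z^2\le3-C_0/n$. Then, for all sufficiently small $\varepsilon>0$,*
$$\sup_\Theta\mathbf E\,\mathcal R(\hat\eta^{(\varepsilon)})<\sup_\Theta\mathbf E\,\mathcal R(\hat\eta_{\rm ave}).$$

To first order in $\varepsilon$, the better rule is a ridge classifier with a large negative penalty.

Informally, the number $3$ arises because the Edgeworth expansion of the risk contains a term proportional to $\operatorname{Tr}(\Sigma^4)(z^3-3z)$. An expansion of the risk cannot prove Theorem 2.1, since covariances close to a projector have risks arbitrarily close to $R_{\rm iso}$. We instead expand the *difference* of two risks, with an error that is small relative to its leading term.

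For $n\ge C_0$, $3\le r<p$ and $z\ge1$, these theorems decide whether averaging is minimax, except in the window $|z^2-3|<C_0/n$. We have not made $C_0$ explicit.

## 3. Interpolation vs Regularization

For $\lambda>0$, let $\hat\theta_\lambda$ minimize $\frac1n\sum_{i\le n}(\eta_i-\langle Y_i,w\rangle)^2+\lambda\|w\|^2$ over $w$. Let $\hat\theta_0$ be the minimum-norm interpolant, and set $\hat\eta_\lambda(y)=\operatorname{sign}\langle\hat\theta_\lambda,y\rangle$. Conditionally on $S$, the rule $\hat\eta_\lambda$ is the averaging classifier of another Gaussian mixture, to which Section 2 applies.

**Theorem 3.1.** *Let $\theta$, $\Sigma$ and $\lambda\ge0$ be arbitrary. Let $k\ge0$ be any index with $\lambda_{k+1}>0$ and*
$$\rho:=r_k(\Sigma)+\frac{n\lambda}{\lambda_{k+1}}\ge64n .$$
*Put $r=r(\Sigma^2)$ and $\Delta^2=\|\theta-\pi_k\theta\|^2/\|\Sigma\|_\infty$, and assume $z\ge2$. Then*
$$\mathbf E\,\mathcal R(\hat\eta_\lambda)\le\exp\Big(\frac Cn+\frac{Cnz^2}{\rho}\Big)\mathcal M(n,r,\Delta)+3e^{-c\rho}.$$

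In [9], $k^*$ is the first index with $\rho\ge C_1n$, for a large constant $C_1$. Proposition 3.1 of that paper gives the bound $Ce^{-cz^2}+e^{-cn}$ when $\|\pi_{k^*}\theta\|^2\le\|\theta\|^2/5$ and $k^*\le n/2$, and the authors ask what happens for larger $k^*$. Theorem 3.1 shows that, for Gaussian noise, this rate holds whatever the size of $k^*$. It is a statement about the minimax benchmark, and does not replace the signal-dependent sub-Gaussian bounds of [9, 12].

The theorem also gives sharp constants. Take $k=0$ and let $n\to\infty$. If $n+z^2=o(r(\Sigma))$, every $\hat\eta_\lambda$, including the interpolant, attains the minimax exponent. If $nz^2=o(r(\Sigma))$, its risk is at most $(1+o(1))\mathcal M$. The factor involving $nz^2/\rho$ cannot be removed:

**Proposition 3.1.** *Let $p=r\ge2n$, $\Sigma=\mathbf I_r$, $\|\theta\|=\Delta$ and $z\ge2$. Then*
$$\mathbf E\,\mathcal R(\hat\eta_0)\ge c\exp(cnz^2/r)\,\mathcal M(n,r,\Delta).$$

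Thus interpolation can have the optimal exponent while its risk exceeds the minimax risk by an unbounded factor.

## Appendix A. Proofs of minimax clustering

We first fix notation for all the appendices. The lemmas of Appendices C and D use this notation and do not depend on the theorems.

The vectors $X=\sqrt n\,\bar x\sim\mathcal N(\sqrt n\theta,\Sigma)$ and $X'=\eta_{n+1}Y_{n+1}\sim\mathcal N(\theta,\Sigma)$ are independent. With $T=\langle X,X'\rangle$, the risk of averaging is
$$\psi(\theta,\Sigma)=\mathbb P(T\le0).$$
Since $\psi(t\theta,t^2\Sigma)=\psi(\theta,\Sigma)$, the supremum over $\bar\Theta$ may be restricted to $\|\theta\|=\Delta$.

Fix such a pair, and let $\theta_j$ be the coordinates of $\theta$ in an eigenbasis of $\Sigma$. Put $a=(\sqrt n+1)^2/4$ and $b=(\sqrt n-1)^2/4$, so that $a-b=\sqrt n$ and $a+b=(n+1)/2$. On the strip $\mathbb S=\{0\le\operatorname{Re}s\le2^{-1/2}\}$ define
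$$\ell(s)=-\tfrac12\log(1-s^2),\qquad h(x,s)=\frac{bs}{1-xs}-\frac{as}{1+xs},$$
$$K_0(s)=\sum_j\big[\ell(\lambda_js)+\theta_j^2h(\lambda_j,s)\big],\qquad K_1(s)=r\ell(s)+\Delta^2h(1,s).$$
Let $D=K_1-K_0$, and $K_u=K_0+uD$ for $u\in[0,1]$. Set
$$m=\sqrt n\Delta^2,\qquad \sigma_u^2=K_u''(0),\qquad\sigma=\sigma_1,\qquad\tau_u=(1-u)\operatorname{Tr}(\Sigma^2)+ur.$$
Then $K_u'(0)=-m$, and
$$\sigma_0^2=(n+1)\theta^\top\Sigma\theta+\operatorname{Tr}(\Sigma^2)\le\sigma_u^2\le\sigma^2=(n+1)\Delta^2+r,\qquad z=m/\sigma,\qquad\sigma^2\ge nz^2 .$$

Let $s_0$ minimize $K_1$ on $[0,1)$, so that $K_1(s_0)=-\mathcal I$. In integrals over $y$ we always write $s=s_0+iy$. Define
$$P_1=\frac1{2\pi}\int_{\mathbb R}e^{K_1(s)}\frac{dy}s,\qquad J_u(g)=\frac1{2\pi}\int_{|y|\le1}e^{K_u(s)}g(s)\frac{dy}s,$$
$$\mathcal T=\frac1{2\pi}\int_{|y|>1}\big(e^{K_1(s)}-e^{K_0(s)}\big)\frac{dy}s .$$
The inversion formula in Lemma 5(b) gives, for $\Sigma\neq0$,
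$$P_1-\psi(\theta,\Sigma)=\int_0^1J_u(D)\,du+\mathcal T.\tag{2}$$
For integer $r$ it also gives $P_1=R_{\rm iso}(n,r,\Delta)$.

Call the pair **hard** if $\psi(\theta,\Sigma)\ge R_{\rm iso}(n,\lfloor r\rfloor,\Delta)$. The *reference pair*, a projector of rank $\lfloor r\rfloor$ with $\theta$ in its range, is hard. Hence only hard pairs matter for the supremum.

### A.1. Proof of Theorem 2.1

Lemma 4 gives $\mathcal M\ge R_{\rm iso}$. It remains to show that (2) is nonnegative for every hard pair. The hypothesis implies $nz\ge\sqrt{C_0}$ and $\sigma^2\ge C_0$, so Lemma 7 applies when $C_0$ is large.

By Lemma 2, $D$ is a nonnegative mixture of explicit functions $g$, called kernels. By Lemma 7(b), each kernel satisfies
$$J_u(g)=A\,g(s_0)\Big(H+O\Big(\frac1{nz}\Big)\Big),\qquad A\asymp\frac{e^{K_u(s_0)}}z,\qquad H\ge1-\frac3{z^2}.$$
If $z\ge2$ then $H\ge1/4$, and if $z\le2$ then $H\ge C_0/(4n)$. In both cases the bracket is at least $1/(8n)$ for large $C_0$. Lemma 7(a) gives $K_u(s_0)\ge-\mathcal I-Cz$. Integrating over the mixture, and using $z\le\sigma$ and $nz\le\sigma^2$, we get
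$$\int_0^1J_u(D)\,du\ge c\,D(s_0)\,e^{-\mathcal I}\sigma^{-2}e^{-C\sigma}.$$
On the other hand, Lemma 7(c) gives
$$|\mathcal T|\le C\,D(s_0)\,e^{-\mathcal I}\sigma^4e^{-c\sigma^2}.$$
Both bounds carry the same factor $D(s_0)e^{-\mathcal I}\ge0$. Since $\sigma^2\ge C_0$, the first dominates the second when $C_0$ is large. This proves the identity.

For uniqueness, draw a uniformly random $r$-dimensional subspace $E$. Let $\Sigma$ be the projector onto $E$, and let $\theta$ be uniform on the sphere of radius $\Delta$ in $E$. Given $E$, averaging is the almost surely unique Bayes rule, with risk $R_{\rm iso}$ (Lemma 4). A minimax rule therefore agrees with it almost surely under this prior.

Given the labels, the law of the $p\times(n+1)$ data matrix is invariant under orthogonal maps of $\mathbb R^p$. When $r\ge n+1$, the law of its Gram matrix is equivalent to a nonsingular Wishart law, hence to Lebesgue measure on the positive definite cone. The standard Gaussian matrix has the same two properties. So the law of the data is equivalent to Lebesgue measure. ∎

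### A.2. Proof of Theorem 2.2

The estimate of $\mathcal I$ is in Lemma 5(a), and $\mathcal M\ge R_{\rm iso}(n,\lfloor r\rfloor,\Delta)$ is Lemma 4.

Suppose first that $nz\ge C_2$, a large absolute constant. Lemmas 6 and 7(c) give $P_1=e^{O(1/n)}\Psi$, $\Psi\asymp e^{-\mathcal I}/z$, and $|\mathcal T|\le C\Psi/n$ for hard pairs.

*Upper bound.* For a hard pair, split $D=D_2+D_4$ according to the order of the kernels in Lemma 2. Lemma 7(b) gives $J_u(D_2)\ge0$, and also $J_u(D_4)\ge0$ if $z\ge2$. If $z\le2$, Lemma 5(a) gives
$$D_4(s_0)\le Crs_0^4\le C\sigma^2s_0^2/n\le C/n,$$
so $|J_u(D_4)|\le C\Psi/n$. In either case (2) yields $\psi\le P_1+C\Psi/n\le e^{C'/n}\Psi$.

*Lower bound.* For the reference pair, $D=(r-\lfloor r\rfloor)\ell$, so $D(s_0)\le s_0^2\le1/n$. By (2) and Lemma 7,
$$|P_1-R_{\rm iso}(n,\lfloor r\rfloor,\Delta)|\le C\Psi/n.$$
This proves the lower bound for large $n$. For bounded $n$ it follows from the last assertion of Lemma 6.

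If $nz<C_2$, then $n$ and $z$ are bounded and $\Psi\asymp1$, so the upper bound is trivial. For the lower bound, increase $\Delta$ until $nz=C_2$ and use the monotonicity in Lemma 4.

*Sub-Gaussian noise.* Rescale so that $\|\theta\|=\Delta$. The vectors $X-\sqrt n\theta$ and $X'-\theta$ satisfy the same Laplace bound as $W_i$. With an independent $\xi\sim\mathcal N(0,\mathbf I_p)$,
$$\mathbf Ee^{-s_0T}\le\mathbf Ee^{-s_0\theta^\top X+s_0^2X^\top\Sigma X/2}=\mathbf Ee^{s_0\langle X,\Sigma^{1/2}\xi-\theta\rangle}\le e^{K_0(s_0)}.$$
The last step applies the Laplace bound to $X$ given $\xi$. Both inequalities are equalities for Gaussian noise, which identifies the final value through Lemma 1. Since $K_0(s_0)\le-\mathcal I$, Markov's inequality finishes the proof. ∎

### A.3. Proof of Theorem 2.3

For $B\succeq\mathbf I_p$ put
$$F(B)=\mathbb P(X^\top BX'\le0)=\psi(B^{1/2}\theta,B^{1/2}\Sigma B^{1/2}).$$
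The matrix $S$ is independent of $(X,X')$ and has mean $(n-1)\Sigma$. Thus the risk of $\hat\eta^{(\varepsilon)}$ is $\psi_\varepsilon=\mathbf EF(\mathbf I_p+\varepsilon S)$.

Chebyshev's inequality gives
$$F(B)\le\|B\|_\infty^2\,\frac{(n+1)\|\theta\|^2+r}{n\|\theta\|^4}.$$
Hence $\psi_\varepsilon\le\frac12\sup_\Theta\psi$ outside a compact set $\Theta'\subset\Theta$, for all $\varepsilon\in[0,1]$. Also, $\psi$ is continuous on $\Theta$, because $T$ has no atom at $0$.

**Step 1: a uniform expansion.** In this step, constants may depend on $n,p,r$ and $\Theta'$.

For $G\succeq0$ and $t\ge0$, write $B_t=\mathbf I_p+tG$, $N=\|\Sigma^{1/2}B_tX\|$ and $v=\theta^\top B_tX/N$. Then $F(B_t)=\mathbf E\Phi^c(v)$. With $w=\|G\|_\infty\|X\|/N$, differentiation in $t$ gives
$$|v'|\le w(\|\theta\|+|v|),\qquad|v''|\le2w|v'|+w^2|v|.$$
The normal density absorbs the powers of $v$, so $|\partial_t^2\Phi^c(v)|\le Cw^2$.

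The vector $\Sigma^{1/2}B_tX$ has covariance $(\Sigma^{1/2}B_t\Sigma^{1/2})^2$. Its third eigenvalue is at least $\lambda_3^2\ge(r-2)/p$. So a three-dimensional projection of this vector has a bounded density, and $\mathbf EN^{-5/2}\le C$. Hölder's inequality gives $\mathbf Ew^2\le C\|G\|_\infty^2$.

Therefore $F(B_t)=\psi+t\Lambda(G)+O(t^2\|G\|_\infty^2)$, with $\Lambda$ linear in $G$. It follows that, uniformly on $\Theta'$,
$$\psi_\varepsilon=\psi+\varepsilon(n-1)\,d+O(\varepsilon^2),\qquad d(\theta,\Sigma)=\frac{\partial}{\partial t}F(\mathbf I_p+t\Sigma)\Big|_{t=0^+}.\tag{3}$$
The function $d$ is continuous, being a uniform limit of continuous difference quotients.

**Step 2: $d<0$ at every maximizer of $\psi$ on $\Theta$.** Let $(\theta,\Sigma)$ be a maximizer. Use the notation of this appendix with $\|\theta\|$ in place of $\Delta$, which can only increase $z$. The pair is hard, because
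$$\psi(\theta,\Sigma)\ge\mathcal M(n,r,\|\theta\|)\ge R_{\rm iso}(n,\lfloor r\rfloor,\|\theta\|).$$

Let $\bar J_u(g)$ be the integral $J_u(g)$ extended to all $y\in\mathbb R$. Since $\tau_u=r\ge3$, Lemmas 2 and 5(b) give $|\bar J_u(g)-J_u(g)|\le Ce^{K_u(s_0)-c\sigma^2}$. As $g(s_0)\ge c\sigma^{-4}$, Lemma 7(b) also holds for $\bar J_u$. In particular, for $n\ge C_0$,
$$\bar J_0(g)>0\quad\text{for every kernel }g\text{ of order }2.\tag{4}$$

Along each path below, the cumulant function moves by $O(t|s|^2)$. For small $t$ its exponential is $O(|y|^{-5/2})$, by Lemma 5(b). So the inversion formula can be differentiated at $t=0^+$ by dominated convergence.

*We have $\Sigma\theta=\theta$.* Otherwise $\theta_j\ne0$ for some $j$ with $\lambda_j<1$. Replace $(\theta_1^2,\theta_j^2)$ by $(\theta_1^2+t,\theta_j^2-t)$. This stays in $\Theta$ and adds $t(a+b)\int_{\lambda_j}^1g_x^{(1)}dx$ to $K_0$. By (4) it increases $\psi$, a contradiction.

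*The matrix $\Sigma$ is not a projector.* This is clear if $r$ is not an integer. Otherwise a projector would give $\psi=R_{\rm iso}(n,r,\|\theta\|)\le R_{\rm iso}(n,r,\Delta)$. For this paragraph return to the original $\Delta$, and consider the pair $(\Delta e_1,\Sigma_t)\in\Theta$ with
$$\Sigma_t=\operatorname{diag}(\mathbf I_{r-1},\sqrt{1-t},\sqrt t,0,\dots,0).$$
By Lemma 2, its cumulant function is $K_1-\frac{t(1-t)}4\big(g^{(3)}_{\sqrt{1-t}}+g^{(3)}_{\sqrt t}\big)$. Its risk thus has derivative $-\frac14\bar J_1(g_1^{(3)}+g_0^{(3)})$ at $t=0$. This is positive by Lemma 7(b), because $H=1-3/z^2\le-C_0/(3n)$. So $\max_\Theta\psi>R_{\rm iso}(n,r,\Delta)$, a contradiction.

Since $\Sigma\theta=\theta$, scale invariance gives $F(\mathbf I_p+t\Sigma)=\psi\big(\theta,(\Sigma+t\Sigma^2)/(1+t)\big)$. Some eigenvalue lies in $(0,1)$, so (4) yields
$$d(\theta,\Sigma)=-\sum_j\lambda_j^2(1-\lambda_j)\,\bar J_0\big(g^{(2)}_{\lambda_j}\big)<0 .$$

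**Step 3: conclusion.** By compactness there are $\delta>0$ and an open neighborhood $U$ of the set of maximizers such that $d\le-\delta$ on $U$ and $\psi\le\max\psi-\delta$ on $\Theta'\setminus U$. Now (3) proves the theorem. ∎

## Appendix B. Proofs of regularization vs interpolation

### B.1. Proof of Theorem 3.1

Rescale the data and $\lambda$ so that $\|\Sigma\|_\infty=1$. Let $Z$ and $B$ be as in Lemma 3. Given $Z$, the risk is $\psi(B^{1/2}\theta,\Sigma_B)$ with $\Sigma_B=B^{1/2}\Sigma B^{1/2}$. Since $0\preceq B\preceq\mathbf I_p$, we have $\|\Sigma_B\|_\infty\le1$ and $\operatorname{Tr}(\Sigma_B^2)\le r$. It remains to bound $\theta^\top B\theta$ from below.

Let $\bar\theta=(\mathbf I_p-\pi_k)\theta$, $\bar Z=(\mathbf I_p-\pi_k)Z$ and $\gamma=\min_{\|\alpha\|=1}\|\bar Z\alpha\|$. By Lemma 3,
$$\theta^\top B\theta\ge\min_\alpha\big\{\|\bar\theta-\bar Z\alpha\|^2+n\lambda\|\alpha\|^2\big\}\ge\Delta^2-\frac{\|\bar Z^\top\bar\theta\|^2}{\gamma^2+n\lambda}.$$
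Here $\|\bar Z^\top\bar\theta\|^2\le\lambda_{k+1}\Delta^2V$ for some $V\sim\chi^2_{n-1}$.

We use the following standard consequence of Gordon's inequality [6] and Gaussian concentration. If a matrix has $N$ independent $\mathcal N(0,\Gamma)$ columns, then with probability at least $1-e^{-t^2/2}$ it maps every unit vector to one of norm at least
$$\sqrt{\operatorname{Tr}\Gamma}-\|\Gamma\|_\infty^{1/2}(1+\sqrt N+t).$$
Take $t=\sqrt\rho/4$, and note that $1+\sqrt n\le\sqrt\rho/4$. The map $x\mapsto\sqrt{x^2+n\lambda}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence $\gamma^2+n\lambda\ge\rho\lambda_{k+1}/4$ with probability at least $1-e^{-\rho/32}$. Also, $\mathbb P(V>\rho/8)\le2^{n/2}e^{-\rho/32}$.

Thus, on an event $\mathcal A$ of probability at least $1-2e^{-c\rho}$,
$$\theta^\top B\theta\ge\Delta'^2:=(1-\delta)\Delta^2,\qquad\delta=4V/\rho\le1/2.$$

Let primes denote the quantities attached to $(n,r,\Delta')$. Then $z'\ge(1-\delta)z\ge1$. By convexity $h(1,s_0)\ge-\sqrt n\,s_0$, so evaluating the definition of $\mathcal I'$ at $s_0$ gives
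$$\mathcal I'\ge\mathcal I-\delta ms_0\ge\mathcal I-C\delta z^2.$$
Together with (6) below, this gives $\Psi'\le e^{C\delta z^2}\Psi$. By Theorem 2.2, the conditional risk on $\mathcal A$ is at most
$$e^{C/n}\exp(C_3z^2V/\rho)\,\mathcal M(n,r,\Delta).$$

If $C_3z^2/\rho\le1/4$, take expectations and use $\mathbf Ee^{tV}\le e^{2nt}$ for $0\le t\le1/4$. Otherwise the conditional risk on $\mathcal A$ is at most $e^{-\mathcal I'}\le e^{-cz^2}\le e^{-c'\rho}$. Adding $\mathbb P(\mathcal A^c)$ completes the proof. ∎

### B.2. Proof of Proposition 3.1

Here $B$ projects onto a uniformly random subspace of dimension $r-n+1=\beta r$, with $\beta\ge1/2$. The conditional risk is $R_{\rm iso}(n,\beta r,\|B\theta\|)$.

The ratio $\|B\theta\|^2/\Delta^2$ has the law of $U/(U+V)$, for independent $U\sim\chi^2_{\beta r}$ and $V\sim\chi^2_{n-1}$. It is at most $\beta$ exactly when $Q=(1-\beta)U-\beta V\le0$. The variable $Q$ is a centered Gaussian quadratic form, so $\mathbf EQ^4\le15(\mathbf EQ^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
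$$\mathbb P(Q\le0)\ge\frac{(\mathbf E|Q|)^2}{4\,\mathbf EQ^2}\ge\frac1{60}.$$
By monotonicity, $\mathbf E\mathcal R(\hat\eta_0)\ge R_{\rm iso}(n,\beta r,\sqrt\beta\Delta)/60$.

Multiplying both $r$ and $\Delta^2$ by $\beta$ multiplies $\mathcal I$ and $z^2$ by $\beta$. Theorem 2.2 therefore gives
$$\mathbf E\mathcal R(\hat\eta_0)\ge ce^{-\beta\mathcal I}/z\ge c'e^{(n-1)\mathcal I/r}\mathcal M(n,r,\Delta).$$
Since $\mathcal I\asymp z^2$, the claim follows. ∎

## Appendix C. Auxiliary results (Algebra)

We repeatedly use the elementary bound
$$|1\pm xs|\ge c(1+x|s|),\qquad x\in[0,1],\ s\in\mathbb S.\tag{5}$$

**Lemma 1.** *For $s\in\mathbb S$, $\mathbf Ee^{-sT}=e^{K_0(s)}$.*

*Proof.* In an eigenbasis, $X_jX_j'=(U_j^2-V_j^2)/2$, where $U_j,V_j=(X_j\pm X_j')/\sqrt2$. These variables are independent and normal, with variance $\lambda_j$ and squared means $2a\theta_j^2$ and $2b\theta_j^2$. For $U\sim\mathcal N(\nu,x)$,
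$$\mathbf Ee^{-sU^2/2}=(1+xs)^{-1/2}\exp\Big(-\frac{s\nu^2}{2(1+xs)}\Big).$$
Apply this to $U_j$ at $s$ and to $V_j$ at $-s$, and multiply. ∎

For $x\in[0,1]$, the **kernels** are
$$g^{(1)}_x(s)=\frac{s^2}{a+b}\Big[\frac b{(1-xs)^2}+\frac a{(1+xs)^2}\Big],\qquad g^{(2)}_x(s)=\frac{s^2}{1-x^2s^2},$$
$$g^{(3)}_x(s)=\int_0^1\frac{2t\,s^4\,dt}{(1-ts^2)(1-tx^2s^2)}.$$
The first two have *order* $q=2$, and the third has order $q=4$.

**Lemma 2.** *We have*
$$D=(a+b)\sum_j\theta_j^2\int_{\lambda_j}^1g_x^{(1)}dx+(r-\tau_0)\int_0^1x\,g^{(2)}_x\,dx+\frac14\sum_j\lambda_j^2(1-\lambda_j^2)\,g^{(3)}_{\lambda_j}.$$
*Each kernel can be written $g(s)=s^qG(s)$ with $G(0)=1$, and has the following properties.*

1. *For real $s\in\mathbb S$: $G(s)\asymp1$ and $0\le sg'(s)\le Cg(s)$.*
2. *For $s\in\mathbb S$ with $|\operatorname{Im}s|\le1$: $|G'(s)|\le C(n^{-1/2}+|s|)$.*
3. *For all $s\in\mathbb S$: $|g(s)|\le C|s|^2$.*

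*Proof.* Write
$$D(s)=\sum_j\theta_j^2[h(1,s)-h(\lambda_j,s)]+(r-\tau_0)\ell(s)+\sum_j[\lambda_j^2\ell(s)-\ell(\lambda_js)].$$
For the first two terms use $\partial_xh=(a+b)g_x^{(1)}$ and $\partial_x\ell(xs)=xg_x^{(2)}$. For the third, the formula $\ell(xs)=\frac12\int_0^1\frac{x^2s^2\,dt}{1-tx^2s^2}$ gives $x^2\ell(s)-\ell(xs)=\frac14x^2(1-x^2)g_x^{(3)}(s)$.

By (5), $G$, $G'$ and $G''$ are bounded for $|\operatorname{Im}s|\le1$. On the real segment, $G\ge c$ and each kernel is increasing. Moreover, $G'(0)=-4x\sqrt n/(n+1)$ for $g^{(1)}$, and $G'(0)=0$ for the other two. This proves properties 1 and 2. Property 3 follows from (5), which in particular gives $|ts^2/(1-ts^2)|\le C$. ∎

**Lemma 3.** *We can write $S=ZZ^\top$, where $Z$ has $n-1$ independent $\mathcal N(0,\Sigma)$ columns and is independent of $(X,X')$. Suppose that $\lambda>0$, or that $\lambda=0$ and $\operatorname{rank}\Sigma\ge n$. Then $\hat\theta_\lambda$ is almost surely a positive multiple of $BX$, where*
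$$B=\mathbf I_p-Z(Z^\top Z+n\lambda\mathbf I_{n-1})^{-1}Z^\top .$$
*Moreover, $0\preceq B\preceq\mathbf I_p$ and $\theta^\top B\theta=\min_\alpha\{\|\theta-Z\alpha\|^2+n\lambda\|\alpha\|^2\}$.*

*Proof.* The first assertion is the usual independence of the Gaussian sample mean and scatter matrix.

The second is the classical link between least squares and discriminant analysis. For $\lambda>0$, the normal equations read $(S+XX^\top+n\lambda\mathbf I_p)\hat\theta_\lambda=\sqrt nX$. Apply the Sherman–Morrison formula and $B=n\lambda(S+n\lambda\mathbf I_p)^{-1}$.

For $\lambda=0$, $B$ is the projector that annihilates all the vectors $\eta_iY_i-\bar x$, and $B\bar x\neq0$ almost surely. The vector $B\bar x/\|B\bar x\|^2$ interpolates the labels and lies in the span of the data, so it equals $\hat\theta_0$.

The last assertion follows by minimizing the quadratic in $\alpha$. ∎

## Appendix D. Auxiliary results (Probability)

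**Lemma 4.** *Let $\Sigma=\mathbf I_k$, and let $\theta$ be uniform on the sphere of radius $\Delta$ in $\mathbb R^k$. Then averaging is the almost surely unique Bayes rule. Its risk $R_{\rm iso}(n,k,\Delta)$ is nonincreasing in $\Delta$.*

*Moreover, $\mathcal M(n,r,\Delta)\ge R_{\rm iso}(n,\lfloor r\rfloor,\Delta)$. For $r>1$ this remains true if $\Theta$ is restricted to invertible $\Sigma$.*

*Proof.* The posterior probability of $\eta_{n+1}=\epsilon$ is proportional to the average of $\exp\langle\theta,n\bar x+\epsilon Y_{n+1}\rangle$ over the sphere. This is a strictly increasing function of $\|n\bar x+\epsilon Y_{n+1}\|$, which proves the first claim.

For $\Delta<\Delta'$, multiplying the data by $\Delta/\Delta'$ and adding independent Gaussian noise turns the model with $\Delta'$ into the model with $\Delta$. So the Bayes risk is monotone.

Now take $k=\lfloor r\rfloor$ and $\Sigma=\operatorname{diag}(\mathbf I_k,\sqrt{r-k},0,\dots,0)$, or $\Sigma=\mathbf I_p$ if $r=p$. Place the prior on the first $k$ coordinates. The other coordinates are independent noise, so the Bayes risk is $R_{\rm iso}(n,k,\Delta)$.

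If $r>1$, this $\Sigma$ is a limit of invertible diagonal matrices satisfying the same constraints. Along such a sequence the other coordinates remain independent noise, and the law of the first $k$ converges in total variation. Hence the Bayes risks converge. ∎

**Lemma 5.** *Let $z\ge1$ and $u\in[0,1]$.*

*(a) We have $0<s_0<n^{-1/2}$. On $[0,s_0]$, $K_u''\asymp\sigma_u^2$ and $K_u''=\sigma_u^2+O(\sigma^2/n)$. Also, $s_0=e^{O(1/n)}z/\sigma$ and $\mathcal I=e^{O(1/n)}z^2/2$.*

*(b) For $s=s_0+iy$,*
$$\big|e^{K_u(s)-K_u(s_0)}\big|\le\begin{cases}e^{-c\sigma_u^2y^2},&|y|\le1,\\ Ce^{-c\sigma_u^2}\,|y|^{-\min(\tau_u,3)},&|y|>1.\end{cases}$$
*If $\Sigma\ne0$, then $\psi(\theta,\Sigma)=\frac1{2\pi}\int_{\mathbb R}e^{K_0(s)}\frac{dy}s$.*

*(c) Let $k_1=K_u'(s_0)$ and $k_2=K_u''(s_0)$. If $\sigma_u^2\ge\sigma^2/L$, then for $|y|\le1$, with constants depending only on $L$,*
$$\big|e^{K_u(s)-K_u(s_0)}-e^{ik_1y-k_2y^2/2}\big|\le\frac C{nz}e^{-c\sigma^2y^2}.$$

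*Proof.* (a) For $k\ge1$,
$$\partial_s^kh(x,s)=k!\,x^{k-1}\Big[\frac b{(1-xs)^{k+1}}+\frac{(-1)^ka}{(1+xs)^{k+1}}\Big],$$
$$\partial_s^k\ell(xs)=\frac{(k-1)!\,x^k}2\Big[\frac1{(1-xs)^k}+\frac{(-1)^k}{(1+xs)^k}\Big].$$
Thus $K_1$ is strictly convex on $[0,1)$, and $K_1'(0)<0$. Since $\partial_sh(1,n^{-1/2})=0$, we have $K_1'(n^{-1/2})>0$. This locates $s_0$.

The same formulas give $K_u''\asymp\sigma_u^2$ on the real segment of $\mathbb S$. They also give $|K_u'''(0)|\le6m\le6\sigma^2/\sqrt n$, and $|K_u''''|\le C\sigma^2$ on $\mathbb S$. Therefore
$$|K_u'''(s)|\le C\sigma^2(n^{-1/2}+|s|),\qquad s\in\mathbb S.$$
This proves the estimate of $K_u''$. In particular, $K_1''=e^{O(1/n)}\sigma^2$ on $[0,s_0]$. The remaining claims follow from $m=\int_0^{s_0}K_1''(t)\,dt$ and $\mathcal I=\int_0^{s_0}tK_1''(t)\,dt$.

(b) Put $w_\pm=1\pm xs_0\in(0,2]$. By concavity of the logarithm,
$$\operatorname{Re}\ell(xs)-\ell(xs_0)=-\frac14\sum_\pm\log\Big(1+\frac{x^2y^2}{w_\pm^2}\Big)\le-\frac{x^2}2\log\Big(1+\frac{y^2}4\Big).$$
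Also,
$$\operatorname{Re}h(x,s)-h(x,s_0)=-\frac{bxy^2}{w_-(w_-^2+x^2y^2)}-\frac{axy^2}{w_+(w_+^2+x^2y^2)}\le-\frac{(n+1)xy^2}{4(4+y^2)}.$$
Summing these bounds,
$$\big|e^{K_u(s)-K_u(s_0)}\big|\le\Big(1+\frac{y^2}4\Big)^{-\tau_u/2}\exp\Big(-\frac{(\sigma_u^2-\tau_u)y^2}{4(4+y^2)}\Big).$$
This gives the case $|y|\le1$. For $|y|>1$ and $\tau=\min(\tau_u,3)$, bound the first factor by $(5/4)^{-(\tau_u-\tau)/2}(|y|/2)^{-\tau}$.

If $\Sigma\ne0$, the function $x\mapsto e^{-s_0x}\mathbb P(T\le x)$ is continuous and integrable. By Lemma 1 its Fourier transform is $e^{K_0(s)}/s$, which we have just shown to be integrable. Invert at $x=0$.

(c) Put $t=\sigma|y|$. By the bound on $K_u'''$ and $\sigma^2\ge nz^2$, the two exponents differ by at most
$$C\sigma^2(n^{-1/2}+|y|)|y|^3\le C\,\frac{t^3+t^4}{nz}.$$
Both have real part at most $-ct^2$. Use $|e^\alpha-e^\beta|\le|\alpha-\beta|\max(|e^\alpha|,|e^\beta|)$, and absorb the polynomial by decreasing $c$. ∎

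Let $\mu(x)=e^{x^2/2}\Phi^c(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xt-t^2/2}dt$, so that $\Psi=e^{-\mathcal I}\mu(z)$. This integral shows that, for $x>0$,
$$\mu(x)\text{ decreases},\qquad x\mu(x)\text{ increases},\qquad\mu(x)\asymp1/x\ \text{ for }x\ge c.\tag{6}$$

**Lemma 6.** *If $z\ge1$ and $nz$ exceeds an absolute constant, then $P_1=e^{O(1/n)}\Psi\asymp e^{-\mathcal I}/z$ and $R_{\rm iso}(n,\lfloor r\rfloor,\Delta)\ge c\Psi$.*

*Proof.* Take $u=1$, so that $k_1=0$. By Lemma 5(b),(c) and $|s|\ge s_0\asymp z/\sigma$,
$$e^{\mathcal I}P_1=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-k_2y^2/2}}{s_0+iy}\,dy+O\Big(\frac1{nz^2}+e^{-c\sigma^2}\Big)=\mu(s_0\sqrt{k_2})+O\Big(\frac1{nz^2}\Big).$$
The integral is evaluated by writing $1/s=\int_0^\infty e^{-sx}dx$. Since $s_0\sqrt{k_2}=e^{O(1/n)}z$, the first claim follows from (6).

Now apply that claim with $\lfloor r\rfloor$ in place of $r$. This multiplies $z$ by a factor in $[1,\sqrt2]$. Because the maximizer defining $\mathcal I$ is below $n^{-1/2}$, it increases $\mathcal I$ by at most $\ell(n^{-1/2})\le1/n$. The second claim follows. ∎

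**Lemma 7.** *Suppose that $z\ge1$, that $nz$ exceeds an absolute constant, and that $(\theta,\Sigma)$ is hard.*

*(a) We have $0\le D(s_0)\le Cz$, $\ \sigma_0^2\ge c\sigma^2$ and $\tau_0\ge c$.*

*(b) For every $u\in[0,1]$ and every kernel $g$ of order $q$,*
$$J_u(g)=A\,g(s_0)\Big(H+O\Big(\frac1{nz}\Big)\Big),\qquad A\asymp\frac{e^{K_u(s_0)}}z,\qquad H=\begin{cases}1,&q=2,\\1-3\sigma_u^2/m^2,&q=4.\end{cases}$$

*(c) We have $|\mathcal T|\le Ce^{-\mathcal I-c\sigma^2}$. If $r\ge3$, then also $|\mathcal T|\le C\sigma^4D(s_0)e^{-\mathcal I-c\sigma^2}$.*

*Proof.* (a) Lemma 2 gives $D(s_0)\ge0$. By Lemma 6 and Markov's inequality,
$$ce^{-\mathcal I}/z\le\psi\le e^{-\mathcal I-D(s_0)},$$
so $D(s_0)\le\log(Cz)$.

The quantity $\sigma^2-\sigma_0^2=D''(0)$ is twice the total weight of the kernels of order $2$ in Lemma 2. Hence
$$\sigma^2-\sigma_0^2\le CD(s_0)/s_0^2\le C\sigma^2\log(Cz)/z^2.$$
This gives $\sigma_0^2\ge\sigma^2/2$ once $z$ exceeds an absolute constant. For smaller $z$ we have $\psi\ge c$, and Chebyshev's inequality gives $\sigma_0^2\ge m^2\psi\ge c\sigma^2$.

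Finally, $\sigma_0^2\ge c\sigma^2$ forces $\theta^\top\Sigma\theta\ge c\Delta^2$ or $\tau_0\ge cr$. In the first case $\lambda_1\ge c$. Either way, $\tau_0$ is bounded below.

(b) By (a), $k_2\asymp\sigma^2$ and Lemma 5(c) applies. Since $k_1=-(1-u)D'(s_0)$, Lemma 2 gives
$$0\le-k_1\le CD(s_0)/s_0\le C\sigma.$$
Therefore $s_*:=s_0-k_1/k_2\asymp s_0$.

Write $g=s^qG$. For $|y|\le1$ and $t=\sigma|y|$, Lemma 2 gives
$$|G(s)/G(s_0)-1|\le C(n^{-1/2}+|y|)|y|\le C\,\frac{t+t^2}{nz}.$$
Also $|s|\le Cs_0(1+t)$. Combining these bounds with Lemma 5(c),
$$\frac{J_u(g)}{e^{K_u(s_0)}G(s_0)}=\frac1{2\pi}\int_{\mathbb R}(s_0+iy)^{q-1}e^{ik_1y-k_2y^2/2}dy+O\Big(\frac{s_0^{q-1}}{\sigma nz}\Big).$$
Extending the Gaussian integral to $\mathbb R$ costs $O(s_0^{q-1}\sigma^{-1}e^{-c\sigma^2})$, which is included in the error.

After completing the square, the main term equals
$$\frac{e^{-k_1^2/(2k_2)}}{\sqrt{2\pi k_2}}\;s_*^{\,q-1}\times\begin{cases}1,&q=2,\\1-3/(k_2s_*^2),&q=4.\end{cases}$$
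The prefactor is $\asymp s_0^{q-1}/\sigma$. As $G(s_0)=g(s_0)/s_0^q$ and $s_0\sigma\asymp z$, this gives the stated order of $A$ and of the error.

It remains to identify $H$ for $q=4$. We have $k_2s_*\asymp m$, and by Lemma 5(a),
$$k_2s_*=m+\int_0^{s_0}\big(k_2-K_u''(t)\big)dt=m+O(m/n),\qquad k_2=\sigma_u^2+O(\sigma^2/n).$$
Hence
$$\frac3{k_2s_*^2}=\frac{3k_2}{(k_2s_*)^2}=\frac{3\sigma_u^2}{m^2}+O\Big(\frac1{nz^2}\Big).$$

(c) The first bound follows from Lemma 5(b), part (a), and $K_u(s_0)\le-\mathcal I$.

Now let $r\ge3$. If $\tau_0<5/2$, then $D(s_0)\ge\ell(s_0)/2\ge s_0^2/4\ge c\sigma^{-4}$, and the first bound implies the second.

If $\tau_0\ge5/2$, note that the total weight of the kernels in Lemma 2 is at most $CD(s_0)/s_0^4$. Thus $|D(s)|\le C\sigma^4D(s_0)|s|^2$. Using $|e^{K_1}-e^{K_0}|\le|D|\max(|e^{K_0}|,|e^{K_1}|)$ and Lemma 5(b), we obtain
$$|\mathcal T|\le C\sigma^4D(s_0)\,e^{-\mathcal I-c\sigma^2}\int_1^\infty y^{-3/2}dy,$$
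which is the second bound. ∎
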